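# Necessary and sufficient error tolerances for the distributed approximate subgradient method on bounded, linearly regular convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pioon, Petrot and Nimana proved that their distributed approximate subgradient method converges when the simple constraint set is bounded, the functional constraints are linearly regular, the step sizes are square summable but not summable, and the subgradient errors are summable. Keeping their other hypotheses, we determine exactly which error tolerances guarantee convergence for all problems and all admissible choices of approximate subgradients. The criterion is given by a scalar recursion in the step sizes and tolerances. It admits all square summable tolerances, as well as some that do not tend to zero. A second exact criterion decides when all cluster points are guaranteed to be optimal. Necessity is proved by polyhedral problems in $\mathbb R^3$. For square summable tolerances, we also replace boundedness by at most quadratic growth of the data, and linear regularity by the existence of Lagrange multipliers. Finally, for bounded, linearly regular problems, step sizes proportional to $(n+1)^{-a}$ with $1/2<a<1$, and tolerances $O(n^{-b})$ with $b>1/2$, we show that the absolute objective error of the last iterate is $o(N^{a-1})$.

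**Keywords:** approximate subgradient; Polyak step; functional constraints; error tolerance; last iterate

**Mathematics Subject Classification:** 65K05, 65K10, 90C25

## 1. Introduction

Let $f,h,g_1,\dots,g_m:\mathbb R^k\to\mathbb R$ be convex functions, with $f$ differentiable, and let $X_0\subset\mathbb R^k$ be closed and convex. This paper concerns the problem

$$
\begin{aligned}
&\text{minimize}\quad \phi(x):=f(x)+h(x),\\
&\text{subject to}\quad x\in X:=\{x\in X_0: g_i(x)\le 0,\ i=1,\dots,m\}.
\end{aligned}\tag{1.1}
$$

We write $\phi^*$ for its optimal value and $X^*$ for its solution set, which is assumed to be nonempty.

When projecting onto $X$ is expensive, one can alternate a step on the objective with Polyak steps [1] on the violated constraints. This approach was developed by Nedić [2] and by Nedić and Necoara [3]. It has since been extended to stochastic composite objectives [4], Hölderian error bounds [5], and adaptive step sizes on unbounded sets [6]. These works use exact subgradients of the constraints.

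Pioon, Petrot and Nimana [7] allowed the $i$th Polyak step at iteration $n$ to use an $\epsilon_{n,i}$-subgradient. Their main result [7, Theorem 4.8] assumes that $X_0$ is bounded, that the constraints are linearly regular, and that the step sizes satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. It states that the iterates converge to a solution if

$$\sum_{n=1}^\infty\epsilon_{n,i}<\infty,\qquad i=1,\dots,m.\tag{1.2}$$

We know of no weaker error condition for this method in the literature.

More is known when errors affect only the objective. The projected $\epsilon$-subgradient method converges under conditions of the type $\sum\alpha_n\epsilon_n<\infty$; see [8–10]. Kiwiel [10] also treats Polyak-type steps with approximate subgradients. Subgradient methods with randomly or adversarially corrupted directions are studied in [11, 12]. These results do not settle the present question. The length of a feasibility step is proportional to the constraint violation, and an inexact step can increase that violation. Consequently, an error can amplify the effect of later errors.

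We show that one scalar recursion describes this feedback exactly. Put $e_n:=\min\{1,\max_i\epsilon_{n,i}\}$ and, for $K\ge1$, define

$$r_1(K):=1,\qquad r_{n+1}(K):=\Big(1-\frac1K\Big)r_n(K)+K\min\{r_n(K),e_n\}+\alpha_n.\tag{1.3}$$

Under the remaining hypotheses of [7], our Theorem 4.6 states that convergence to a solution holds for all problems and all admissible choices of approximate subgradients **if and only if**

$$\sum_{n=1}^\infty e_nr_n(K)<\infty\qquad\text{for every }K\ge1.$$

The same theorem characterizes the weaker guarantee $\operatorname{dist}(x_n,X^*)\to0$. For $\alpha_n=\alpha(n+1)^{-a}$ with $1/2<a\le1$ and $\epsilon_{n,i}=\epsilon(n+1)^{-b}$, where $\alpha,\epsilon>0$, condition (1.2) requires $b>1$. The complete answer is as follows.

| Error exponent | Behavior on bounded, linearly regular problems |
|---|---|
| $b>1/2$ | The iterates converge to a solution. |
| $a/2<b\le 1/2$ | All cluster points are solutions, but the iterates can fail to converge. |
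| $0<b\le a/2$ | Cluster points outside $X^*$ can occur. |

In particular, the classical condition $\sum\alpha_ne_n<\infty$ is not sufficient for this method.

For irregular tolerances, the timing of the errors matters. With $\alpha_n=1/(n+1)$, the feasibility directions may be completely arbitrary in about $N^{0.99}$ of the first $N$ iterations, provided that these iterations are spread out. In contrast, $O(\log^2N)$ inexact iterations arranged in bursts can destroy convergence.

Section 2 collects the notation, and Section 3 states the method and the error conditions. Section 4 proves the characterization, two further convergence theorems under other hypotheses on the problem, and a last-iterate rate. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

For standard convex analysis we refer to [13]. We write $P_Y$ for the projection onto a nonempty closed convex set $Y$, $\Pi$ for the projection of $\mathbb R$ onto $[-1,1]$, and $t^+:=\max\{t,0\}$. We also put

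$$G(x):=\max_i g_i^+(x),\qquad B(x):=\max\{\|s\|:s\in\partial\phi(x)\}.$$

For a convex function $\psi:\mathbb R^k\to\mathbb R$ and $\epsilon\in[0,\infty]$, let

$$\partial_\epsilon\psi(x):=\{d:\psi(y)\ge\psi(x)+\langle d,y-x\rangle-\epsilon\ \text{ for all }y\in\mathbb R^k\}.$$

Thus $\partial_\infty\psi(x)=\mathbb R^k$. The slope of an affine minorant of $\psi$ belongs to $\partial_\epsilon\psi(x)$ whenever the minorant is within $\epsilon$ of $\psi$ at $x$. Moreover, for $d\in\partial_1\psi(x)$ and $t>0$,

$$t\|d\|\le\max_{\|u\|\le t}\psi(x+u)-\psi(x)+1.\tag{2.1}$$

Hence $\partial_1\psi$ is bounded on bounded sets.

We use two standard facts about nonnegative sequences. The second follows by unrolling the recursion.

**Proposition 2.1.** [13, Lemma 5.31] *Let $a_n,b_n,c_n,\gamma_n\ge0$ satisfy $a_{n+1}\le(1+\gamma_n)a_n-b_n+c_n$ and $\sum(\gamma_n+c_n)<\infty$. Then $\{a_n\}$ converges and $\sum b_n<\infty$.*

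**Proposition 2.2.** *Let $u_n,w_n\ge0$ satisfy $u_{n+1}\le\chi u_n+w_n$, where $0\le\chi<1$. If $w_n\to0$, then $u_n\to0$. If $w_n=O(n^{-\gamma})$ with $\gamma>0$, then $u_n=O(n^{-\gamma})$.*

## 3. Algorithm and assumptions

The following is Algorithm 1 of [7]. The only difference is that we also permit infinite tolerances.

---

**Algorithm 1: Distributed approximate subgradient method [7].**

**Initialization:** Take step sizes $\{\alpha_n\}_{n\ge0}\subset(0,\infty)$, tolerances $\{\epsilon_{n,i}\}_{n\ge1}\subset[0,\infty]$ for $i=1,\dots,m$, and $x_0\in X_0$.

**Iterative step:** For $n\ge1$, let

$$v_n=\operatorname*{argmin}_{u\in X_0}\Big\{h(u)+\frac{\|u-x_{n-1}\|^2}{2\alpha_{n-1}}+\langle\nabla f(x_{n-1}),u-x_{n-1}\rangle\Big\}$$

and $I_n=\{i:g_i(v_n)>0\}$. For $i\notin I_n$, set $z_{n,i}=v_n$. For $i\in I_n$, choose $d_{n,i}\in\partial_{\epsilon_{n,i}}g_i^+(v_n)\setminus\{0\}$ and set

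$$t_{n,i}=\frac{g_i(v_n)}{\max\{\|d_{n,i}\|,1\}^2},\qquad z_{n,i}=v_n-t_{n,i}d_{n,i}.$$

Finally, set

$$\bar z_n=\frac1m\sum_{i=1}^mz_{n,i},\qquad x_n=P_{X_0}(\bar z_n).$$

---

**Remark 3.1.** A nonzero $d_{n,i}$ exists because $X\ne\emptyset$, so that $v_n$ does not minimize $g_i^+$ when $i\in I_n$. A *run* means the sequences produced by some initial point and some admissible choices of the $d_{n,i}$. The convergence theorem of [7] applies to every run.

The following assumption is in force throughout. Square summability of the step sizes will be stated where it is needed.

**Assumption 3.2.** *The step sizes satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

The next assumption combines Assumptions 3.2 and 3.6 of [7]. We call a problem that satisfies it *regular*.

**Assumption 3.3.** *The set $X_0$ is bounded, and there is $c>0$ such that*

$$\operatorname{dist}^2(x,X)\le\frac cm\sum_{i=1}^m(g_i^+(x))^2\qquad\text{for all }x\in X_0.$$

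Our second error condition uses a notion modeled on the noise condition of Kushner and Clark [14].

**Definition 3.4.** A nonnegative sequence $\{w_n\}$ is *negligible* if, for every $\delta>0$, there is $j_0$ such that

$$\sum_{l=j}^nw_l\le\delta\Big(1+\sum_{l=j}^n\alpha_l\Big)\qquad\text{for all }n\ge j\ge j_0.\tag{3.1}$$

Summable sequences and sequences that are $o(\alpha_n)$ are negligible. Negligibility is preserved by sums, positive multiples, and passage to smaller nonnegative sequences. Every negligible sequence tends to zero.

With $e_n$ and $r_n(K)$ as in (1.3), consider the conditions

- **(C1)** $\sum_n e_nr_n(K)<\infty$ for every $K\ge1$;
- **(C2)** $\{e_nr_n(K)\}$ is negligible for every $K\ge1$.

Both depend only on the parameters of the algorithm. We note for later use that induction gives

$$0<r_n(K)\le R_K:=K\big(K+\sup\nolimits_l\alpha_l\big).\tag{3.2}$$

## 4. Convergence results

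We first show that (1.3) bounds the infeasibility of every run on a regular problem, and that some run attains it up to a constant factor. We then prove the convergence theorems and finish with the rate. For any run, we write

$$\rho_n:=\operatorname{dist}(v_n,X).$$

### 4.1. Technical lemmas

The first two lemmas are versions of the usual one-step estimates; compare [7, Lemmas 4.1 and 4.3]. They do not require regularity.

**Lemma 4.1.** *For $n\ge0$ and $p\in X_0$, we have $\|v_{n+1}-x_n\|\le\alpha_nB(x_n)$ and*

$$\|v_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n(\phi(x_n)-\phi(p))+\alpha_n^2B(x_n)^2.$$

*Proof.* Write $x=x_n$ and $v=v_{n+1}$, and take $s\in\partial h(x)$. The optimality condition for $v$ and convexity give

$$
\begin{aligned}
\langle x-v,p-v\rangle&\le\alpha_n\big(h(p)-h(v)+\langle\nabla f(x),p-v\rangle\big)\\
&\le\alpha_n\big(\phi(p)-\phi(x)+\langle\nabla f(x)+s,x-v\rangle\big)\\
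&\le\alpha_n\big(\phi(p)-\phi(x)+B(x)\|x-v\|\big).
\end{aligned}
$$

Taking $p=x$ proves the first assertion. For the second, substitute this bound into

$$\|v-p\|^2=\|x-p\|^2-\|x-v\|^2+2\langle x-v,p-v\rangle$$

and use $2\alpha_nB(x)\|x-v\|-\|x-v\|^2\le\alpha_n^2B(x)^2$. □

**Lemma 4.2.** *For $n\ge1$ and $p\in X_0$, we have $\|x_n-v_n\|\le G(v_n)$ and*

$$\|x_n-p\|^2\le\|v_n-p\|^2+\frac1m\sum_{i\in I_n}t_{n,i}\big(g_i(v_n)+2\langle d_{n,i},p-v_n\rangle\big).\tag{4.1}$$

*If $e_n<1$ and $p\in X$, then*

$$\|x_n-p\|^2\le\|v_n-p\|^2-\frac1m\sum_{i\in I_n}t_{n,i}\big(g_i(v_n)-2e_n\big).\tag{4.2}$$

*Proof.* For $i\in I_n$, both $t_{n,i}\|d_{n,i}\|$ and $t_{n,i}\|d_{n,i}\|^2$ are at most $g_i(v_n)$. Nonexpansiveness of $P_{X_0}$ and convexity give

$$\|x_n-p\|^2\le\frac1m\sum_{i=1}^m\|z_{n,i}-p\|^2.$$

The choice $p=v_n$ proves the first assertion, and expanding the squares proves (4.1). If $e_n<1$, then $\epsilon_{n,i}\le e_n$ for all $i$. For $p\in X$ and $i\in I_n$, it follows that $\langle d_{n,i},p-v_n\rangle\le e_n-g_i(v_n)$, which gives (4.2). □

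For a regular problem, fix $L\ge1$ that bounds $c$, the diameter of $X_0$, the function $B$ on $X_0$, and the norms of all elements of $\partial_1g_i^+(x)$ for $x\in X_0$ and $1\le i\le m$. Then $\phi$ and $G$ are $L$-Lipschitz on $X_0$. Put

$$q:=\frac1{2L^3},\qquad F:=\phi+2L\operatorname{dist}(\cdot,X),\qquad \Delta_n:=F(v_n)-\phi^*.$$

The function $F$ is the classical exact distance penalty. It satisfies

$$F(x)\ge\phi(P_X(x))+L\operatorname{dist}(x,X)\ge\phi^*+L\operatorname{dist}(x,X),\qquad x\in X_0.\tag{4.3}$$

Thus $F\ge\phi^*$ on $X_0$, with equality exactly on $X^*$.

The next lemma places no restriction on the tolerances.

**Lemma 4.3.** *For every run on a regular problem, every $n\ge1$ and every $p\in X$,*

$$\|x_n-v_n\|\le L\rho_n,\qquad|\phi(x_n)-F(v_n)|\le3L^2\rho_n,\tag{4.4}$$

$$\rho_n\le L\,r_n(2L^3),\tag{4.5}$$

*and*

$$\|v_{n+1}-p\|^2\le\|v_n-p\|^2-2\alpha_n(F(v_n)-\phi(p))+10L^7(\alpha_n^2+e_n\rho_n).\tag{4.6}$$

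*Proof.* Since $G(v_n)\le L\rho_n$, Lemma 4.2 gives the first bound in (4.4). The second follows from Lipschitz continuity and the definition of $F$.

We next claim that

$$\|x_n-p\|^2\le\|v_n-p\|^2-2q\rho_n^2+3L^2e_n\rho_n,\tag{4.7}$$

$$\operatorname{dist}(x_n,X)\le(1-q)\rho_n+Le_n.\tag{4.8}$$

Suppose first that $e_n<1$. Then $g_i(v_n)/L^2\le t_{n,i}\le L\rho_n$ for $i\in I_n$. By (4.2) and Assumption 3.3,

$$\|x_n-p\|^2\le\|v_n-p\|^2-2q\rho_n^2+2Le_n\rho_n.$$

This implies (4.7). With $p=P_X(v_n)$, it also gives

$$\operatorname{dist}^2(x_n,X)\le\rho_n\big((1-2q)\rho_n+2Le_n\big),$$

and the arithmetic–geometric mean inequality yields (4.8).

Suppose now that $e_n=1$. Then (4.8) holds because the diameter of $X_0$ is at most $L$. Also,

$$\|x_n-p\|^2-\|v_n-p\|^2\le2L\|x_n-v_n\|\le2L^2\rho_n,$$

while $2q\rho_n^2\le\rho_n$. This proves (4.7).

By (4.4), we always have $\operatorname{dist}(x_n,X)\le(1+L)\rho_n\le(1-q)\rho_n+2L\rho_n$. Combining this with (4.8) and Lemma 4.1 gives

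$$\rho_{n+1}\le(1-q)\rho_n+2L\min\{\rho_n,e_n\}+L\alpha_n.$$

Since $\rho_1\le L$ and $\min\{Lr,e\}\le L\min\{r,e\}$ for $r,e\ge0$, induction proves (4.5).

Finally, Lemma 4.1 together with (4.4) and (4.7) gives

$$
\begin{aligned}
\|v_{n+1}-p\|^2\le{}&\|v_n-p\|^2-2\alpha_n(F(v_n)-\phi(p))\\
&+6L^2\alpha_n\rho_n-2q\rho_n^2+L^2\alpha_n^2+3L^2e_n\rho_n.
\end{aligned}
$$

Now $6L^2\alpha_n\rho_n-\rho_n^2/L^3\le9L^7\alpha_n^2$, and (4.6) follows. □

The behavior of a run is therefore governed by the products $e_n\rho_n$.

**Lemma 4.4.** *Consider a run on a regular problem.*

*(i) If $\{e_n\rho_n\}$ is negligible, then $\operatorname{dist}(v_n,X^*)\to0$ and $\|x_n-v_n\|\to0$.*

*(ii) If $\sum(\alpha_n^2+e_n\rho_n)<\infty$, then $\{x_n\}$ and $\{v_n\}$ converge to the same point of $X^*$.*

*Proof.* (i) Put $u_n=\operatorname{dist}^2(v_n,X^*)$ and $w_n=10L^7(\alpha_n^2+e_n\rho_n)$. The sequence $\{w_n\}$ is negligible, and (4.6) with $p=P_{X^*}(v_n)$ gives

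$$u_{n+1}\le u_n-2\alpha_n\Delta_n+w_n.$$

Fix $\eta>0$. By compactness and (4.3), there is $\delta\in(0,\eta]$ such that $u_n\ge\eta$ implies $\Delta_n\ge\delta$. Choose $j_0$ as in (3.1), large enough that $\alpha_n\le1$ for $n\ge j_0$. If $n\ge j\ge j_0$ and $u_l\ge\eta$ for all $j\le l\le n$, then

$$u_{n+1}\le u_j+\delta-\delta\sum_{l=j}^n\alpha_l.\tag{4.9}$$

Since $\sum\alpha_n=\infty$, there is $l_0\ge j_0$ with $u_{l_0}<\eta$.

Given $n>l_0$, let $l<n$ be the largest index with $u_l<\eta$. Then $u_{l+1}\le\eta+w_l\le\eta+2\delta$. Either $n=l+1$, or (4.9) applies to the indices $l+1,\dots,n-1$. In both cases $u_n\le\eta+3\delta\le4\eta$. Hence $u_n\to0$, and (4.4) gives $\|x_n-v_n\|\le L\sqrt{u_n}\to0$.

(ii) By (i) and compactness, $\{v_n\}$ has a cluster point $p\in X^*$. By (4.6) and Proposition 2.1, $\|v_n-p\|$ converges, so its limit is zero. By (i), $x_n\to p$ as well. □

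The following lemma is the converse of Lemma 4.3. For each $K$, it constructs a problem on which admissible errors keep the infeasibility above a multiple of $r_n(K)$. The same errors move the iterate parallel to the feasible set, in either prescribed direction. We denote points of $\mathbb R^3$ by $(s,y,\zeta)$.

**Lemma 4.5.** *Fix $m$, the step sizes, the tolerances and $K\ge1$. There are a constant $\beta>0$, a box $X_0\subset\mathbb R^3$ and polyhedral convex functions $g_1,\dots,g_m$ that satisfy Assumption 3.3 with $X=[-1,1]\times\{0\}\times\{0\}$ and have the following property.*

*Let $\lambda\ge0$, $f(s,y,\zeta)=\lambda s-y$ and $h=0$. For every rule selecting a sign $\tau_n\in\{-1,1\}$ from $v_1,\dots,v_n$, there is a run in which the first coordinates $s_n$ of $v_n$ and $s_n'$ of $x_n$ satisfy*

$$s_n'=\Pi(s_n+\tau_n\omega_n),\qquad s_{n+1}=\Pi(s_n'-\lambda\alpha_n),\qquad\omega_n\ge\beta e_nr_n(K).\tag{4.10}$$

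*Proof.* Put $M=2m(K+1)$, $H=2KM$, and

$$X_0=[-1,1]\times[0,1]\times\{0\},\qquad g_1=\dots=g_m=g:=(|s|-1)^++M|y|+H|\zeta|.$$

The feasible set is as stated, and $g=g^+$. On $X_0$ we have $g=My=M\operatorname{dist}(\cdot,X)$, so Assumption 3.3 holds.

If $|\sigma|\le1$, $|\eta|\le M$ and $|\xi|\le H$, then $\sigma s-|\sigma|+\eta y+\xi\zeta$ is an affine minorant of $g$. Consequently, at a point $(s,y,0)\in X_0$,

$$(\sigma,\eta,\xi)\in\partial_\epsilon g(s,y,0)\quad\text{whenever}\quad2|\sigma|+(M-\eta)y\le\epsilon.\tag{4.11}$$

Start from $x_0=(0,1,0)$, and write $v_n=(s_n,y_n,0)$. The objective step is

$$v_{n+1}=P_{X_0}\big(x_n+\alpha_n(-\lambda,1,0)\big).$$

Hence $y_1=1$ and $y_n>0$ for all $n$, so all constraints are violated at every $v_n$.

At iteration $n$, choose an index $i(n)$ with $\epsilon_{n,i(n)}\ge e_n$. For $i\ne i(n)$, use the exact subgradient $d_{n,i}=(0,M,H)$. For the remaining index, use

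$$d_{n,i(n)}=\begin{cases}(-\tau_ne_n/4,\ -1/2,\ 0)&\text{if }4My_n\le e_n\quad\text{(Case 1)},\\(-\tau_ne_n/4,\ M,\ H)&\text{if }4My_n>e_n\quad\text{(Case 2)}.\end{cases}$$

These vectors are nonzero. They are admissible by (4.11), since the required tolerance is at most $e_n/2+2My_n\le e_n$ in Case 1, and is $e_n/2$ in Case 2.

Only the index $i(n)$ changes the first coordinate. With $W=1+M^2+H^2$, the first coordinate of $\bar z_n$ is therefore $s_n+\tau_n\omega_n$, where

$$\omega_n\ge\frac{M}{4mW}e_ny_n.\tag{4.12}$$

Projection onto a box acts coordinatewise, so the two identities in (4.10) hold.

It remains to bound $y_n$ from below. A step whose direction has last two coordinates $(M,H)$ lowers the second coordinate by at most $M^2y_n/H^2\le y_n/(2K)$. The direction in Case 1 has norm less than one, and its step raises the second coordinate by $My_n/2=m(K+1)y_n$. Thus the second coordinate $\bar y_n$ of $\bar z_n$ satisfies

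$$
\begin{aligned}
\bar y_n&\ge y_n+(K+1)y_n-\frac{y_n}{2K}\ge(1+K)y_n&&\text{in Case 1},\\
\bar y_n&\ge\Big(1-\frac1{2K}\Big)y_n\ge\Big(1-\frac1K\Big)y_n+\frac{e_n}{8KM}&&\text{in Case 2}.
\end{aligned}
$$

Set $\kappa=\min\{1/(8K^2M),1/R_K\}\le1$. In both cases,

$$y_{n+1}=\min\{1,\bar y_n+\alpha_n\}\ge\min\Big\{1,\Big(1-\frac1K\Big)y_n+K\min\{y_n,\kappa e_n\}+\kappa\alpha_n\Big\}.$$

By (3.2), $\kappa r_n(K)\le1$ for all $n$. Induction now gives $y_n\ge\kappa r_n(K)$. In view of (4.12), we may take $\beta=\kappa M/(4mW)$, which depends on neither $\lambda$ nor the signs. □

### 4.2. Convergence of iterates

We can now prove the main theorem.

**Theorem 4.6.** *Fix $m\ge1$, step sizes satisfying Assumption 3.2, and arbitrary tolerances $\epsilon_{n,i}\in[0,\infty]$.*

*(i) Suppose that $\sum\alpha_n^2<\infty$. Then $\{x_n\}$ converges to a point of $X^*$ in every run on every regular problem if and only if* (C1) *holds. In that case, $\{v_n\}$ has the same limit.*

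*(ii) We have $\operatorname{dist}(x_n,X^*)\to0$ in every run on every regular problem if and only if* (C2) *holds. In that case, $\operatorname{dist}(v_n,X^*)\to0$ as well.*

*Sufficiency holds in every dimension. If either condition fails, the corresponding conclusion fails in every dimension $k\ge3$ for some run on a problem with a linear objective, a box $X_0$ and polyhedral constraint functions.*

*Proof.* Sufficiency in both parts follows from (4.5) and Lemma 4.4. For necessity, it is enough to treat $k=3$, since further coordinates can be fixed at zero.

Suppose that (C1) fails for some $K$. Apply Lemma 4.5 with $\lambda=0$, so that $s_n'=s_{n+1}$. Use the sign $+1$ until $s_n=1$, then the sign $-1$ until $s_n=-1$, and continue to alternate. Since

$$\sum\omega_n\ge\beta\sum e_nr_n(K)=\infty,$$

each phase ends after finitely many iterations. The first coordinate of $x_n$ thus takes each of the values $1$ and $-1$ infinitely often, and $\{x_n\}$ does not converge.

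Suppose that (C2) fails for some $K$. Then there is $\delta>0$ such that

$$\sum_{l=j}^ne_lr_l(K)>\delta\Big(1+\sum_{l=j}^n\alpha_l\Big)\tag{4.13}$$

for pairs $n\ge j$ with $j$ arbitrarily large. Apply Lemma 4.5 with $\lambda=\beta\delta$ and $\tau_n=1$ for all $n$. The unique solution is $(-1,0,0)$.

If $x_n$ converged to this point, then $s_n'\to-1$ and $s_n\to-1$. For all large $l$ we would have $s_l'<1$, and hence

$$s_l'=s_l+\omega_l,\qquad s_{l+1}\ge s_l+\beta\big(e_lr_l(K)-\delta\alpha_l\big).$$

Summing over the intervals in (4.13) would give $s_{n+1}-s_j>\beta\delta$ for arbitrarily large $j$. This contradicts $s_n\to-1$. □

The criteria simplify when the tolerances do not increase abruptly.

**Corollary 4.7.** *If $\{e_n^2\}$ is negligible, then* (C2) *holds. If $\sum(\alpha_n^2+e_n^2)<\infty$, then* (C1) *holds.*

*Conversely, suppose that $e_{n+1}\le K_0e_n$ for some $K_0\ge1$ and all large $n$, as is the case for nonincreasing tolerances. Then* (C2) *implies that $\{e_n^2\}$ is negligible, and* (C1) *implies that $\sum e_n^2<\infty$.*

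*Proof.* Fix $K$ and write $r_n=r_n(K)$. We have

$$r_{n+1}\le(1-1/K)r_n+Ke_n+\alpha_n.\tag{4.14}$$

Under either of the first two hypotheses, $e_n\to0$, so $r_n\to0$ by Proposition 2.2. Convexity of the square gives $r_{n+1}^2\le(1-1/K)r_n^2+K(Ke_n+\alpha_n)^2$. Summation yields

$$\sum_{l=j}^nr_l^2\le Kr_j^2+K^2\sum_{l=j}^n(Ke_l+\alpha_l)^2.$$

Thus $\{r_n^2\}$ is negligible under the first hypothesis and summable under the second. Since $2e_nr_n\le e_n^2+r_n^2$, the first two assertions follow.

For the converse, suppose that $e_{n+1}\le K_0e_n$ for $n\ge n_0$. Choose $\kappa\in(0,1]$ with $r_{n_0}(K_0)\ge\kappa e_{n_0}$. If $n\ge n_0$ and $r_n(K_0)\ge\kappa e_n$, then

$$r_{n+1}(K_0)\ge K_0\min\{r_n(K_0),e_n\}\ge K_0\kappa e_n\ge\kappa e_{n+1}.$$

Hence $e_nr_n(K_0)\ge\kappa e_n^2$ for all $n\ge n_0$, which proves both implications. □

For the power sequences of Section 1, $\{e_n^2\}$ is summable exactly when $b>1/2$, and negligible exactly when $b>a/2$. This proves the table given there.

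For square summable tolerances, both parts of Assumption 3.3 can be weakened. The step-size condition in the next theorem is the Hölderian form of the Attouch–Czarnecki condition for penalty methods; see [15, 16].

**Theorem 4.8.** *In place of Assumption 3.3, suppose that:*

*(a) either $X_0$ is bounded, or $|\phi(x)|+G(x)\le C_0(1+\|x\|^2)$ on $\mathbb R^k$ for some $C_0$;*

*(b) there are $\Lambda>0$ and $\theta\in(0,1]$ such that $\phi\ge\phi^*-\Lambda G^\theta$ on $X_0$.*

*If $\sum\alpha_n=\infty$, $\sum\alpha_n^{2/(2-\theta)}<\infty$ and $\sum e_n^2<\infty$, then in every run $\{x_n\}$ and $\{v_n\}$ converge to the same point of $X^*$.*

*Proof.* Fix $p\in X^*$, and put $D_n=1+\|x_n-p\|$ and $\gamma_n=\alpha_n^{2/(2-\theta)}$. We consider only $n$ so large that $\alpha_n\le1$ and $e_{n+1}<1$. Then $\alpha_n^2\le\gamma_n$. The letter $C$ denotes constants independent of $n$.

By (a) and (2.1) with $t=1+\|x\|$, both $B(x)$ and the norms of the elements of $\partial_1g_i^+(x)$ are at most $C(1+\|x-p\|)$ for $x\in X_0$. Lemma 4.1 gives $\|v_{n+1}-x_n\|\le C\alpha_nD_n$. It follows that $B(v_{n+1})\le CD_n$, and that

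$$\phi(v_{n+1})\le\phi(x_n)+C\alpha_nD_n^2,\qquad\max\{\|d_{n+1,i}\|,1\}\le CD_n\quad(i\in I_{n+1}).$$

Combine Lemma 4.1 with (4.2) and the elementary inequality $g^2-2eg\ge g^2/2-2e^2$. For a constant $\nu>0$, we obtain

$$
\begin{aligned}
\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-2\alpha_n(\phi(v_{n+1})-\phi^*)\\
&-\nu\frac{G(v_{n+1})^2}{D_n^2}+C\alpha_n^2D_n^2+2e_{n+1}^2.
\end{aligned}
$$

Let $\Psi=\phi-\phi^*+2\Lambda G^\theta$. By (b), this continuous function is nonnegative on $X_0$, and its zero set in $X_0$ is $X^*$. Young's inequality with exponents $2/\theta$ and $2/(2-\theta)$ gives

$$4\Lambda\alpha_nG(v_{n+1})^\theta-\nu\frac{G(v_{n+1})^2}{D_n^2}\le C(\alpha_nD_n^\theta)^{2/(2-\theta)}\le C\gamma_nD_n^2.$$

Therefore

$$\|x_{n+1}-p\|^2\le(1+C\gamma_n)\|x_n-p\|^2-2\alpha_n\Psi(v_{n+1})+C\gamma_n+2e_{n+1}^2.$$

By Proposition 2.1, $\|x_n-p\|$ converges for every $p\in X^*$, and $\sum\alpha_n\Psi(v_{n+1})<\infty$. In particular, $\{x_n\}$ is bounded and $\|v_{n+1}-x_n\|\to0$. Since $\sum\alpha_n=\infty$, we have $\liminf\Psi(v_{n+1})=0$. Thus $\{x_n\}$ has a cluster point in $X^*$. Taking this point as $p$ completes the proof. □

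**Remark 4.9.** Condition (b) holds with $\theta=1$ whenever Lagrange multipliers exist, that is, whenever $\phi+\sum_i\lambda_ig_i\ge\phi^*$ on $X_0$ for some $\lambda_i\ge0$. If $X_0$ is bounded, it also follows from an error bound $\operatorname{dist}(\cdot,X)\le CG^\theta$ on $X_0$, because $\phi$ is Lipschitz there. In particular, regular problems satisfy (b) with $\theta=1$. Hence each of our Theorems 4.6 and 4.8 contains the main theorem of [7].

For a violated constraint, we have $\partial_\epsilon g_i(v_n)\subset\partial_\epsilon g_i^+(v_n)$. Under Slater's condition, choosing directions from the smaller set permits much larger errors.

**Theorem 4.10.** *Suppose that $X_0$ is bounded and that $g_i(\hat x)\le-\mu<0$ for some $\hat x\in X_0$ and all $i$. Consider a run with $d_{n,i}\in\partial_{\epsilon_{n,i}}g_i(v_n)$ for all $n$ and $i\in I_n$. Put $\bar e_n=\sup_{l\ge n}e_l$.*

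*(i) If $e_n\to0$, then $\operatorname{dist}(x_n,X^*)\to0$.*

*(ii) If $\sum\alpha_n^2<\infty$ and $\sum\alpha_n\bar e_n<\infty$, then $\{x_n\}$ converges to a point of $X^*$.*

*Proof.* We first check regularity by Robinson's argument [17]. For $x\in X_0$, the point $(\mu x+G(x)\hat x)/(\mu+G(x))$ is feasible. Hence $\operatorname{dist}(x,X)\le G(x)\operatorname{diam}(X_0)/\mu$, and the problem is regular.

In both parts $\bar e_n\to0$; in (ii) this follows from monotonicity and $\sum\alpha_n=\infty$. For large $n$, we therefore have $e_n<\min\{1,\mu/2\}$. For such $n$ and $i\in I_n$, the $\epsilon$-subgradient inequality for $g_i$ gives

$$g_i(v_n)+2\langle d_{n,i},\hat x-v_n\rangle\le-g_i(v_n)-2\mu+2e_n\le-\mu.$$

Moreover, $\sum_{i\in I_n}t_{n,i}\ge G(v_n)/L^2\ge\rho_n/L^3$. With $u_n=\|v_n-\hat x\|^2\le L^2$, inequality (4.1) and Lemma 4.1 yield

$$\frac{\mu}{mL^3}\rho_n\le u_n-\|x_n-\hat x\|^2\le u_n-u_{n+1}+2L^2\alpha_n.$$

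Multiply by $\bar e_n$ and use $\bar e_n(u_n-u_{n+1})\le\bar e_nu_n-\bar e_{n+1}u_{n+1}$. For large $j$ and all $n\ge j$, summation gives

$$\sum_{l=j}^ne_l\rho_l\le\frac{2mL^5}{\mu}\Big(\bar e_j+\sum_{l=j}^n\alpha_l\bar e_l\Big).$$

Thus $\{e_n\rho_n\}$ is negligible in (i) and summable in (ii). Lemma 4.4 gives both conclusions. □

### 4.3. Rate analysis

Under (1.2) and with $\alpha_n=(n+1)^{-a}$, $1/2<a<1$, Corollary 4.11 of [7] bounds $\min_{n\le N}\phi(x_n)-\phi^*$ from above by $O(N^{a-1})$. We bound the infeasibility and the absolute objective error of the last iterate. The proof applies the suffix-averaging argument of Shamir and Zhang [18] to the penalty $F$; see also [19].

**Theorem 4.11.** *Consider a run on a regular problem. Let $\alpha_n=\alpha(n+1)^{-a}$ with $\alpha>0$ and $0<a<1$, and let $e_n=O(n^{-b})$ with $b>a/2$. Put $\gamma=\min\{a,b\}$. Then*

$$\operatorname{dist}(x_N,X)=O(N^{-\gamma}),\qquad|\phi(x_N)-\phi^*|=o(N^{a-1})+O(N^{a-2\gamma}\log N).$$

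*In particular, the objective error is $o(N^{a-1})$ if $a,b>1/2$, and $O(N^{-1/2}\log N)$ if $a=1/2\le b$.*

*Proof.* By (4.5), (4.14) and Proposition 2.2, $\rho_n=O(n^{-\gamma})$. Together with (4.4), this gives the first estimate.

Let $N\ge2$ and $J=\lceil N/2\rceil$. Below, $C$ denotes constants independent of $N$ and $j$. For $J\le j\le N$, define

$$A_j=\frac1{N-j+1}\sum_{n=j}^N\alpha_n\Delta_n.$$

Sum (4.6) from $j$ to $N$ with $p=P_X(v_j)$. Since $\phi(p)\le F(v_j)$ by (4.3), we get

$$2\sum_{n=j}^N\alpha_n(\Delta_n-\Delta_j)\le\rho_j^2+C\sum_{n=j}^N(\alpha_n^2+e_n\rho_n)\le C(N-j+1)N^{-2\gamma}.$$

The step sizes decrease and $\Delta_j\ge0$, so $A_j\le\alpha_j\Delta_j+CN^{-2\gamma}$. For $j<N$, it follows that

$$(N-j)(A_{j+1}-A_j)=A_j-\alpha_j\Delta_j\le CN^{-2\gamma}.$$

Dividing by $N-j$ and summing over $j$ gives

$$\alpha_N\Delta_N=A_N\le A_J+CN^{-2\gamma}\log N.$$

Next, summing (4.6) from $J$ to $N$ with $p=P_{X^*}(v_J)$ gives

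$$A_J\le\frac{\operatorname{dist}^2(v_J,X^*)}{N}+CN^{-2\gamma}.$$

Since $e_n^2=o(\alpha_n)$, Corollary 4.7 and Theorem 4.6(ii) show that $\operatorname{dist}(v_J,X^*)\to0$. Hence

$$\Delta_N=o(N^{a-1})+O(N^{a-2\gamma}\log N).$$

Finally, (4.3) and (4.4) imply $|\phi(x_N)-\phi^*|\le\Delta_N+3L^2\rho_N\le(1+3L)\Delta_N$. □

## 5. Examples

The first two examples evaluate the criteria for tolerances that do not tend to zero. In both, $\alpha_n=(n+1)^{-a}$ with $1/2<a\le1$, and $e_n$ equals $1$ on an infinite set $S$ and $0$ elsewhere. This includes the case in which the directions are arbitrary nonzero vectors for $n\in S$ and exact subgradients otherwise. Writing $r_n=r_n(K)$, we have

$$\alpha_n\le r_{n+1}\le\begin{cases}(K+1)r_n+\alpha_n&\text{if }n\in S,\\(1-1/K)r_n+\alpha_n&\text{if }n\notin S.\end{cases}\tag{5.1}$$

**Example 5.1 (isolated errors).** *If the gaps between consecutive elements of $S$ tend to infinity, then* (C1) *holds if and only if $\sum_{n\in S}\alpha_n<\infty$.*

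To see this, fix $K$ and choose an integer $T\ge2$ with $(K+1)(1-1/K)^{T-1}\le1/2$. For large $n$, the interval $[n,n+T)$ contains at most one element of $S$. Hence (5.1) gives

$$r_{n+T}\le\tfrac12r_n+T(K+1)\alpha_n.$$

Applying Proposition 2.2 on each residue class modulo $T$ gives $r_n=O(\alpha_n)$. Also $r_n\ge\alpha_n$, and the assertion follows.

For instance, $S=\{\lceil j^t\rceil:j\ge1\}$ satisfies (C1) whenever $t>1/a$. Taking $a=1$ and $t=100/99$ gives the count $N^{0.99}$ mentioned in Section 1.

**Example 5.2 (bursts of errors).** *Let*

$$S=\bigcup_{j\ge1}\{2^j,\dots,2^j+T_j-1\},$$

*where $T_j$ are integers with $1\le T_j\le2^{j-1}$. If $T_j=o(j)$, then* (C1) *holds. Otherwise, even* (C2) *fails.*

For $j\ge2$, the $j$th burst is preceded by at least $2^{j-2}$ consecutive indices outside $S$. By (3.2) and (5.1),

$$r_{2^j}\le(1-1/K)^{2^{j-2}}R_K+K\alpha_{2^{j-1}}=O(2^{-aj}).$$

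The contribution of this burst to $\sum e_nr_n$ is therefore $O\big(T_j(K+2)^{T_j}2^{-aj}\big)$. If $T_j=o(j)$, these contributions are summable for every $K$.

Otherwise, there is $\delta>0$ such that $T_j\ge\delta j$ infinitely often. Choose $K$ with $K^\delta>2^a$. We have $r_{2^j}\ge2^{-aj}$, and $r_{n+1}\ge K\min\{r_n,1\}$ for $n\in S$. At the last index $n$ of the $j$th burst, it follows that

$$e_nr_n\ge\min\{1,K^{T_j-1}2^{-aj}\}.$$

The right-hand side equals $1$ for infinitely many $j$, so $\{e_nr_n\}$ is not negligible. The choice $T_j=j$ has only $O(\log^2N)$ inexact iterations among the first $N$.

The last example shows that, for nonincreasing tolerances, the error condition in Theorem 4.10(ii) is sharp. It also shows that the restriction on the directions in that result cannot be omitted.

**Example 5.3 (Slater's condition).** Let $m=1$, let the step sizes satisfy Assumption 3.2, and let $\epsilon_{n,1}=e_n\in(0,1]$ be nonincreasing. In the plane, take

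$$X_0=[-1,1]^2,\qquad f(s,y)=-y,\qquad h=0,\qquad g_1=g:=\max\{y,|s|-1\}.$$

The point $(0,-1)$ is a Slater point. Start from $x_0=(0,1)$ and write $v_n=(s_n,y_n)$, so that $y_1=1$.

If $\eta\ge0$ and $|\sigma|+\eta\le1$, then $\sigma s-|\sigma|+\eta y$ is an affine minorant of $g^+$. It is also a minorant of $g$ if $|\sigma|+\eta=1$. At a point of $X_0$ with $y>0$, it lies below $g$ by at most $2|\sigma|+(1-\eta)y$. We use the directions $d_{n,1}=(-\tau_ne_n/4,\eta_n)$ with $\tau_n\in\{-1,1\}$ and $0\le\eta_n\le1-e_n/4$. They have norm at most one, and they give

$$s_{n+1}=\Pi(s_n+\tau_ne_ny_n/4),\qquad y_{n+1}=\min\{1,(1-\eta_n)y_n+\alpha_n\}>0.$$

As in the proof of Theorem 4.6, the signs can be chosen to prevent convergence whenever $\sum e_ny_n=\infty$.

(i) Take $\eta_n=1-e_n/4$. Then $d_{n,1}\in\partial_{e_n}g(v_n)$ and $y_{n+1}\ge\min\{1,\alpha_n\}$. Since $\sum\alpha_n(e_n-e_{n+1})<\infty$, we have $\sum e_ny_n=\infty$ whenever $\sum\alpha_ne_n=\infty$. Thus convergence can fail as soon as the error condition of Theorem 4.10(ii) fails.

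(ii) Take $\eta_n=1-e_n/(2y_n)$. Induction gives $e_n/2\le y_n\le1$, so $0\le\eta_n\le1-e_n/2$ and $d_{n,1}\in\partial_{e_n}g^+(v_n)$. Now $\sum e_ny_n=\infty$ whenever $\sum e_n^2=\infty$. Hence, if all directions permitted by Algorithm 1 may occur, square summability of nonincreasing tolerances remains necessary even under Slater's condition.

## 6. Conclusions

For bounded, linearly regular problems and square summable, nonsummable step sizes, we replaced the summability hypothesis of [7] on the errors by the necessary and sufficient condition (C1). Condition (C2) plays the same role for optimality of all cluster points, and it requires only vanishing, nonsummable step sizes. Both are worst-case statements over problems and admissible directions, so an individual run may converge when they fail.

For nonincreasing tolerances and square summable step sizes, (C1) reduces to $\sum e_n^2<\infty$. The threshold relaxes to $\sum\alpha_ne_n<\infty$ when Slater's condition holds and the directions are approximate subgradients of the $g_i$ themselves. We have not determined the exact conditions for irregular tolerances within the smaller class of problems with a Slater point, or in dimensions one and two.
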